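\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\DG}{$\Delta_{(i)}/G/1$}
\newcommand{\U}{\mathcal U}
\newcommand{\la}{\lambda}

\title{A direct summation of weighted Dyck paths\\ for nonstationary queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single-server queue with exponential service times that is fed by a pool of $N$ customers with i.i.d.\ exponential arrival times. Bet, Selen and Zocca expressed the probability that the first busy period contains $i$ customers as an alternating sum over $2^{i-1}$ special Dyck paths. We prove their formula by evaluating $i-1$ nested geometric sums, starting from the innermost one. Each sum leaves two boundary terms, and the $2^{i-1}$ ways of choosing among them are exactly the special Dyck paths. No generating functions or linear systems are needed. The proof covers independent exponential interarrival times with any pairwise distinct rates. With integrals in place of sums, it also covers i.i.d.\ service times with a general distribution.
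\end{abstract}

\section{Introduction}
A queue that serves a finite pool of customers eventually empties for good, so its performance has to be described by transient quantities. A basic model of this kind is the \DG{} queue of Honnappa, Jain and Ward \cite{HJW}, in which $N$ customers choose their arrival times independently from a common distribution. Much of the work on this model concerns the limit $N\to\infty$. For fixed $N$ and exponential arrival times, transforms of the workload and of the queue length are obtained in \cite{MR,BKM}.

Bet, Selen and Zocca \cite{BSZ} found the distribution of the number of customers in the first busy period when both arrival and service times are exponential. Their formula is an alternating sum over those Dyck paths whose horizontal runs all end on the diagonal. Their proof has three stages. They derive a recursion for a family of generating functions, evaluate these functions at suitable points to obtain a triangular linear system for the unknown probabilities, and determine the inverse of the coefficient matrix by induction.

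Here we show that the formula follows directly from the definition of the probability as a sum over paths. This sum has one summation variable for each row of the lattice. If the top row is summed first, then every sum that we meet is geometric, and so equals a difference of two boundary terms. One term corresponds to making no horizontal jump in that row, and the other to running all the way to the diagonal. This accounts at once for the class of paths, the signs and the coefficients. A geometric sum also occurs in \cite[Lemma~3.1]{BSZ}. There the rows are processed from the bottom up and the boundary terms are the unknown probabilities, which is why a linear system remains to be solved. In the opposite order no unknowns appear.

The closest other work concerns epidemics. The jump chain of the queue is also that of the Markovian SIR epidemic with one initial infective, and the size of the first busy period is the final size of the epidemic. In that setting the sum over paths and the triangular system are both classical, see Bailey \cite{Bailey}, Whittle \cite{Whittle} and Foster \cite{Foster}. Triangular systems for more general epidemics have been derived from a Wald identity by Ball \cite{Ball}, from martingales by Lef\`evre and Picard \cite{LP}, and by computing one probability in two ways by Miller \cite{Miller}. Such arguments can replace the first two stages of \cite{BSZ}, but the resulting system must still be solved. Our proof needs neither the derivation nor the solution of that system. On the combinatorial side, the principle that an exponential sum over a polytope reduces to one term per vertex is due to Brion \cite{Brion}. Our computation is an elementary instance of this principle for the polytope of Pitman and Stanley \cite{PS}. None of the results just mentioned is used in the proofs.

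Section~\ref{sec:model} introduces the model and states the formula. Section~\ref{sec:proof} proves it and then extends it to general service times.

\section{The model, its Dyck paths and the main result}\label{sec:model}
A single server attends to $N\ge1$ customers in order of arrival. Service times are exponential with rate $\mu>0$. For $1\le j<N$, the time between the $j$-th and the $(j+1)$-th arrival is exponential with rate $\la_j>0$. All these times are independent. We put $\la_N:=0$ and
\begin{equation}\label{eq:rho}
\rho_j:=\frac{\mu}{\mu+\la_j},\qquad 1\le j\le N.
\end{equation}
The \DG{} queue whose arrival times are i.i.d.\ exponential with rate $\la$ is the case $\la_j=\la(N-j)$.

The system is in state $(x,j)$ when $x$ customers have been served and $j$ have arrived. As in \cite{BSZ}, we call $j$ the \emph{phase}. From a state with $x<j$, the next jump is
\begin{equation}\label{eq:transitions}
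(x,j)\longrightarrow
\begin{cases}
(x+1,j)&\text{with probability }\rho_j,\\
(x,j+1)&\text{with probability }1-\rho_j.
\end{cases}
\end{equation}
From $(j,j)$ with $j<N$, the next jump is to $(j,j+1)$. The successive states thus form a Dyck path from $(0,0)$ to $(N,N)$. The number $S$ of customers served in the first busy period is the least $i\ge1$ such that the path visits $(i,i)$. We write $s_i:=\mathbb P(S=i)$.

A Dyck path of order $i$ is encoded by $u=(u_1,\ldots,u_i)$, where $u_j$ counts its jumps to the right in phase $j$, so that $u_1+\cdots+u_i=i$. It is called a \emph{feasible allocation} if $u_1+\cdots+u_j=j$ whenever $u_j>0$. Let $\U_i$ be the set of feasible allocations of order $i$. If $k_1<\cdots<k_M=i$ are the indices of the nonzero entries of $u\in\U_i$, and $k_0:=0$, then
\begin{equation}\label{eq:support}
u_{k_m}=k_m-k_{m-1},\qquad 1\le m\le M.
\end{equation}
Hence $u\mapsto\{k_1,\ldots,k_{M-1}\}$ is a bijection from $\U_i$ to the subsets of $\{1,\ldots,i-1\}$. For $1\le j<i$, let $j^+$ be the smallest of $k_1,\ldots,k_M$ that exceeds $j$, and define
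\begin{equation}\label{eq:b}
b(u):=(-1)^{M-1}\prod_{j=1}^{i-1}\frac{\la_j}{\la_j-\la_{j^+}}.
\end{equation}

The following is Theorem~2.1 of \cite{BSZ}, where it is proved for $\la_1>\cdots>\la_N=0$.

\begin{theorem}\label{th:main}
Assume that $\la_1,\ldots,\la_N$ are pairwise distinct. Then
\begin{equation}\label{eq:main}
s_i=\sum_{u\in\U_i}b(u)\,\rho_1^{u_1}\rho_2^{u_2}\cdots\rho_i^{u_i},\qquad 1\le i\le N.
\end{equation}
\end{theorem}

In \cite{BSZ} the coefficient is written $b(\rho_1^{u_1},\ldots,\rho_i^{u_i})$. Grouping the factors of \eqref{eq:b} by the value of $j^+$ gives the double product in \cite[(3.26)]{BSZ}. One convention needs care. Our $M$ is the number of excursions of $u$, which is also how $M$ is interpreted in \cite{BSZ}. Its formal definition there counts the entries $\rho_j^{u_j}$ that differ from one. The two agree for $i<N$. For $i=N$ the last entry must be counted even though $\rho_N=1$, since otherwise the sum equals $-s_N$.

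The theorem also determines the later busy periods. After a visit to $(n,n)$ with $n<N$, the path evolves as that of a new queue with $N-n$ customers and rates $\la_{n+1},\ldots,\la_N$, which are again pairwise distinct.

\section{The size of the first busy period}\label{sec:proof}
Subsection~\ref{subsec:sum} contains the entire proof of Theorem~\ref{th:main}. Subsection~\ref{subsec:general} applies the same argument to service times that need not be exponential.

\subsection{Summing over the paths}\label{subsec:sum}
We need one identity.

\begin{lemma}\label{lem:geometric}
For integers $0\le x<j<k\le N$ with $\la_j\ne\la_k$,
\begin{equation}\label{eq:geometric}
\sum_{y=x}^{j-1}(1-\rho_j)\rho_j^{y-x}\,\rho_k^{k-y}
=\frac{\la_j}{\la_j-\la_k}\Bigl(\rho_k^{k-x}-\rho_k^{k-j}\,\rho_j^{j-x}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The sum is geometric with ratio $\rho_j/\rho_k\neq1$, and $(1-\rho_j)/(1-\rho_j/\rho_k)=\la_j/(\la_j-\la_k)$ by \eqref{eq:rho}.
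\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $(x_j,j)$ be the state from which the path leaves phase $j$, so that $x_0=0$. We have $S=i$ exactly when $x_{j-1}\le x_j\le j-1$ for $1\le j<i$ and the path then makes $i-x_{i-1}$ jumps to the right. By \eqref{eq:transitions},
\begin{equation}\label{eq:nested}
s_i=\sum_{x_1=x_0}^{0}(1-\rho_1)\rho_1^{x_1-x_0}\;\cdots
\sum_{x_{i-1}=x_{i-2}}^{i-2}(1-\rho_{i-1})\rho_{i-1}^{x_{i-1}-x_{i-2}}\;\rho_i^{i-x_{i-1}},
\end{equation}
which for $i=1$ reads $s_1=\rho_1$.

We sum over $x_j$ in the order $j=i-1,\ldots,1$. The first of these sums acts on a power $\rho_k^{k-x_j}$ with index $k=i$. By \eqref{eq:geometric}, step $j$ turns any such power with index $k>j$ into
\[
\frac{\la_j}{\la_j-\la_k}\Bigl(\;\underbrace{\rho_k^{k-x_{j-1}}}_{\text{keep }k}\;\;
\underbrace{{}-\rho_k^{k-j}\,\rho_j^{j-x_{j-1}}}_{\text{replace $k$ by $j$}}\;\Bigr).
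\]
As a function of $x_{j-1}$, each term is a constant times a power of the same form, with index larger than $j-1$. So \eqref{eq:geometric} applies again at the next step.

In the end we obtain one term for each set $\{k_1<\cdots<k_{M-1}\}\subseteq\{1,\ldots,i-1\}$ of steps at which the index is replaced, that is, one term for each $u\in\U_i$. In this term the index entering step $j$ is $j^+$. The replacement at step $k_m$ contributes the extra factor $-\rho_{k_{m+1}}^{k_{m+1}-k_m}$, where $k_M=i$, and the power left at the end is $\rho_{k_1}^{k_1-x_0}=\rho_{k_1}^{k_1}$. By \eqref{eq:support} and \eqref{eq:b}, the term equals
\[
\Biggl(\prod_{j=1}^{i-1}\frac{\la_j}{\la_j-\la_{j^+}}\Biggr)\,
\rho_{k_1}^{k_1}\prod_{m=1}^{M-1}\Bigl(-\rho_{k_{m+1}}^{k_{m+1}-k_m}\Bigr)
=b(u)\,\rho_1^{u_1}\cdots\rho_i^{u_i}.\qedhere
\]
\end{proof}

\subsection{Allowing general service times}\label{subsec:general}
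For general service times the transition probabilities \eqref{eq:transitions} are no longer available. Instead we compare arrival times with cumulative service times, as in Sellke's construction of an epidemic \cite{Sellke}.

\begin{proposition}\label{prop:general}
Let the arrivals be as in Section~\ref{sec:model}, with $\la_1,\ldots,\la_N$ pairwise distinct. Let the service times $B_1,\ldots,B_N$ be i.i.d., positive, finite and independent of the arrivals. Then \eqref{eq:main} holds with $\rho_j:=\mathbb E[e^{-\la_jB_1}]$.
\end{proposition}

\begin{proof}
Measure time from the first arrival. Put $t_j:=B_1+\cdots+B_j$ and $t_0:=0$. Now let $x_j$ denote the arrival time of customer $j+1$, with $x_0=0$ and $x_N=\infty$. Up to a null event, $S=i$ exactly when $x_j<t_j$ for $1\le j<i$ and $x_i>t_i$. Given the service times, this event has probability
\[
\int_{x_0}^{t_1}\!dx_1\,\la_1e^{-\la_1(x_1-x_0)}\cdots
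\int_{x_{i-2}}^{t_{i-1}}\!dx_{i-1}\,\la_{i-1}e^{-\la_{i-1}(x_{i-1}-x_{i-2})}\;e^{-\la_i(t_i-x_{i-1})}.
\]
For $j<k$ and $x\le t_j$, direct integration gives
\[
\int_x^{t_j}\la_je^{-\la_j(y-x)}e^{-\la_k(t_k-y)}\,dy
=\frac{\la_j}{\la_j-\la_k}\Bigl(e^{-\la_k(t_k-x)}-e^{-\la_k(t_k-t_j)}e^{-\la_j(t_j-x)}\Bigr).
\]
This is the rule \eqref{eq:geometric}, with the function $e^{-\la_k(t_k-x)}$ in place of $\rho_k^{k-x}$ and the constant $e^{-\la_k(t_k-t_j)}$ in place of $\rho_k^{k-j}$. The expansion in the proof of Theorem~\ref{th:main} therefore yields
\[
\mathbb P(S=i\mid B_1,\ldots,B_N)=\sum_{u\in\U_i}b(u)\prod_{m=1}^{M}e^{-\la_{k_m}(t_{k_m}-t_{k_{m-1}})}.
\]
The $M$ factors in the product depend on disjoint blocks of service times, and the $m$-th block has $u_{k_m}$ elements. The product thus has expectation $\rho_1^{u_1}\cdots\rho_i^{u_i}$, which proves the claim.
\end{proof}

\end{document}
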